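\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{{\cal X}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cov}{\mathrm{Cov}}
\title{Recursive regression estimation for dependent functional data:\\ the exact mixing condition for the law of the iterated logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study recursive kernel estimators of a regression operator from strongly mixing functional data. Amiri and Thiam bounded their almost sure error at the rate $[\ln n/(nF(h_n))]^{1/2}$, where $F$ is the small ball probability. We prove a strong invariance principle, which gives the exact rate $[\ln\ln n/(nF(h_n))]^{1/2}$ with the constant of the independent case. If the response has a bounded conditional moment of order $q\in(2,\infty]$ and $F(h_n)$ decays polynomially, our mixing condition is $\sum_m\alpha(m)^{1/2-1/q}/\ln\ln m<\infty$. For every rate that violates this condition we give a counterexample. When $F(h_n)\asymp n^{-\xi}$, we also find the critical polynomial mixing exponent for each $\xi\in(0,1)$.\bigskip

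\noindent{\bf Classcode:} 62G08, 62G20, 62L12, 60F15.
\end{abstract}

\section{Introduction}
This paper concerns the almost sure error made in predicting a real response from a curve. Kernel methods for this problem are presented in Ferraty and Vieu \cite{FV}, and their asymptotic normality under strong mixing is due to Masry \cite{Masry}. When curves arrive one at a time, it is convenient to give each its own bandwidth, so that the estimator can be updated without revisiting the sample. For independent data, such recursive estimators obey a law of the iterated logarithm (LIL): see Roussas \cite{Roussas} in finite dimension and Amiri, Crambes and Thiam \cite{ACT} for functional covariates. Amiri and Thiam \cite{AT} considered mixing coefficients $\alpha(m)=O(m^{-\rho})$, $\rho>2$, and responses with an exponential moment. Their main theorem is an upper bound with $\ln n$ in place of $\ln\ln n$, and they pointed out the difficulty of reaching the iterated logarithm under dependence.

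The closest later result that we know is that of Huang, Chen and Wu \cite{HCW}. They proved sharp LILs for recursive estimators in finite dimension, under conditions on a predictive dependence measure rather than on mixing coefficients. For strongly mixing functional data, the recent bounds of Matsuoka and Torrent \cite{MT} concern the non-recursive local linear estimator; they involve $\ln n$ and assume $\rho>3$. General invariance principles do not settle the question. Those of Rio \cite{Rio95} and Merlev\`ede and Rio \cite{MR} are for stationary summands, whereas ours are supported on events of vanishing probability. The non-stationary theorem of Hafouta \cite{Haf} assumes bounded summands, exponential mixing and a condition on the uniform mixing coefficients.

We prove the exact LIL under assumptions weaker than those of \cite{AT}, and we determine how much mixing it requires. Section \ref{model} recalls the estimators. Section \ref{results} states the LIL and two theorems showing that its mixing conditions are sharp. The proofs are in Section \ref{proofs}.

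\section{Recursive regression estimators for curves}\label{model}
Let $(\X_i,Y_i)_{i\ge1}$ be random pairs, each distributed as $(\X,Y)$, where $Y$ is real and $\X$ lies in a semi-normed space $({\cal E},\|\cdot\|)$. Their strong mixing coefficients are
$$\alpha(m)=\sup_{n\ge1}\alpha\big(\sigma(\X_i,Y_i:i\le n),\sigma(\X_i,Y_i:i\ge n+m)\big),\qquad m\ge1,$$
where $\alpha({\cal A},{\cal B})=\sup\{|\Pb(A\cap B)-\Pb(A)\Pb(B)|:A\in{\cal A},B\in{\cal B}\}$. We set $\alpha(0)=1$. Let $r(x)=\Eb(Y|\X=x)$ and $\sigma_\varepsilon^2(x)=\mathrm{Var}(Y|\X=x)$. Fix $\chi\in{\cal E}$, $\ell\in[0,1]$, a kernel $K$ and bandwidths $h_n>0$, and write
$$D_i=\|\X_i-\chi\|,\quad F(h)=\Pb(D_1\le h),\quad p_i=F(h_i),\quad w_i=p_i^{-\ell},\quad K_i=K(D_i/h_i).$$
The estimator of \cite{ACT,AT} and its deterministic centering are
$$r_n^{[\ell]}(\chi)=\frac{\sum_{i=1}^nw_iK_iY_i}{\sum_{i=1}^nw_iK_i},\qquad
\bar r_n^{[\ell]}(\chi)=\frac{\sum_{i=1}^nw_i\Eb(K_iY_i)}{\sum_{i=1}^nw_i\Eb K_i},$$
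with $0/0=0$. A new observation adds one term to each sum. We also put
$$B_{n,a}=\frac1n\sum_{i=1}^n\Big(\frac{p_i}{p_n}\Big)^a,\qquad s_n^2=\sum_{i=1}^np_i^{1-2\ell}.$$

\section{Assumptions and main results}\label{results}
\subsection{Assumptions}
A positive sequence $(x_k)$ is called \emph{geometrically decreasing} if $x_{k+l}\le C\gamma^lx_k$ for all $k$ and all $l\ge0$, with some $\gamma<1$. We write $\|\cdot\|_q$ for the $L^q(\Pb)$ norm, and $1/\infty=0$.
\begin{enumerate}
\item[(A1)] $r$ and $\sigma_\varepsilon^2$ are continuous at $\chi$.
\item[(A2)] $K$ is measurable, bounded, nonnegative and zero outside $[0,1]$, and $\Eb K_n^j/p_n\to M_j>0$ for $j=1,2$.
\item[(A3)] $h_n$ is nonincreasing and tends to $0$. Moreover $0<p_n\to0$, $np_n/\ln\ln n\to\infty$, $p_n=O(p_{2n})$ and $B_{n,1-\ell}=O(1)$.
\item[(A4)] $\Pb(D_i\le h_i,D_j\le h_j)\le Cp_ip_j$ for all $i\ne j$.
\item[(A5)] There are $q\in(2,\infty]$ and $\nu\in[0,1/q]$, with $\kappa:=\frac12-\frac1q-\nu>0$, such that
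\begin{enumerate}
\item[(i)] $\|Y_n\one_{\{D_n\le h_n\}}\|_q\le Cp_n^{1/q-\nu}$ for all $n$;
\item[(ii)] $\sum_{n\ge3}p_n^{1-t\nu}(np_n\ln\ln n)^{-t/2}<\infty$ for some finite $t\in(2,q]$.
\end{enumerate}
\item[(A6)]
\begin{enumerate}
\item[(i)] $\displaystyle\sum_{m\ge3}\frac{\alpha(m)^\kappa}{\ln\ln m}<\infty$;
\item[(ii)] either $(p_{2^k})$ is geometrically decreasing, or $m\alpha(m)^\kappa\to0$.
\end{enumerate}
\end{enumerate}
Assumption (A4) is the usual restriction on joint visits to small balls \cite{Masry,AT}. Condition (A5)(i) holds with $\nu=0$ if the conditional $q$th moment of $Y$ is bounded near $\chi$. In that case (A5)(ii) holds as soon as $np_n\ge(\ln n)^b$ for some $b>2/(q-2)$. If we only know that $\Eb|Y|^q<\infty$ for some $q>4$, we can take $\nu=1/q$. Condition (A6)(ii) is automatic when $p_n\asymp n^{-\xi}$ with $\xi>0$. All of (A6) holds when $\sum_m\alpha(m)^\kappa<\infty$.

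\subsection{Main results}
Define the normalized error and the limiting constant by
$$\Xi_n=\frac{B_{n,1-\ell}}{B_{n,1-2\ell}^{1/2}}\left[\frac{np_n}{\ln\ln n}\right]^{1/2}\left[r_n^{[\ell]}(\chi)-\bar r_n^{[\ell]}(\chi)\right],\qquad
\Sigma=\frac{\sigma_\varepsilon(\chi)\sqrt{2M_2}}{M_1}.$$

\begin{theorem}\label{th1}
Under (A1)--(A6) there is, on an enlarged probability space, a standard Brownian motion $W$ such that
\begin{equation}\label{sip}
r_n^{[\ell]}(\chi)-\bar r_n^{[\ell]}(\chi)=\frac{\sigma_\varepsilon(\chi)\sqrt{M_2}}{M_1}\,\frac{W(s_n^2)}{\sum_{i=1}^np_i^{1-\ell}}+o\left(\left[\frac{\ln\ln n}{np_n}\right]^{1/2}\right)\quad a.s.
\end{equation}
Consequently, the set of limit points of $(\Xi_n)$ is almost surely $[-\Sigma,\Sigma]$.
\end{theorem}

To compare with \cite{AT}, we use their notation: $\beta_{[a]}=\lim B_{n,a}$, $\alpha_{[\ell]}=\lim n^{-1}\sum_{i\le n}(h_i/h_n)(p_i/p_n)^{1-\ell}$, $\zeta(u)=\Eb[r(\X_1)-r(\chi)\,|\,D_1=u]$ and $M_0=\lim\Eb(K_nD_n)/(h_np_n)$. As in their proofs, the limits are understood to be finite, and the mixing hypothesis to concern the pairs $(\X_i,Y_i)$.

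\begin{corollary}\label{cor}
Assume (H1)--(H6) of \cite{AT}, at a point where $p_n>0$ for all $n$. If $h_n[np_n/\ln\ln n]^{1/2}\to c_0<\infty$, then the limit points of $[np_n/\ln\ln n]^{1/2}[r_n^{[\ell]}(\chi)-r(\chi)]$ almost surely form the interval with endpoints
$$\frac{c_0\,\zeta'(0)\alpha_{[\ell]}M_0\ \pm\ \sigma_\varepsilon(\chi)\sqrt{2\beta_{[1-2\ell]}M_2}}{\beta_{[1-\ell]}M_1}.$$
\end{corollary}

Theorem 1 of \cite{AT} assumes $nh_n^2\to0$, which forces $c_0=0$. Hence the upper limit bounded there equals zero, and the true rate and constant are those obtained in \cite{ACT} for independent data. Both papers assume an exponential moment, which Theorem \ref{th1} replaces by a power moment. We note also that the coupling step in \cite{AT} bounds the mixing coefficient at a lag of order $\ln n$ by a negative power of $n$. This calls for geometric mixing, so we do not rely on that step.

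The next theorem shows that (A6)(i) cannot be weakened. In Theorems \ref{th2} and \ref{th3} we fix $q\in(2,\infty]$ and take $\nu=0$, so that $\kappa=1/2-1/q$. The counterexamples work for any $\ell\in[0,1]$ and any measurable kernel with $c\one_{[0,1]}\le K\le C\one_{[0,1]}$, $c>0$. They have $r\equiv0$, hence no bias, and $\sigma_\varepsilon(\chi)=1$.

\begin{theorem}\label{th2}
Let $\Lambda(n)$ be either $\ln\ln n$ or $\ln n$. Let $(a(m))$ be any positive nonincreasing sequence with $\sum_{m\ge3}a(m)^\kappa/\Lambda(m)=\infty$. Then there are a strictly stationary process and bandwidths satisfying (A1)--(A5) and (A6)(ii), with $\alpha(m)=O(a(m))$, such that
$$\limsup_{n\to\infty}\left[\frac{np_n}{\Lambda(n)}\right]^{1/2}\left|r_n^{[\ell]}(\chi)-r(\chi)\right|=\infty\quad a.s.$$
\end{theorem}

Thus the bound $\alpha(m)=O(a(m))$ guarantees the LIL for all processes and bandwidths satisfying the other assumptions \emph{if and only if} $\sum a(m)^\kappa/\ln\ln m<\infty$. For bounded responses, the rate $(m\ln m)^{-2}(\ln\ln m)^{-b}$ suffices for every $b>0$, but not for $b=0$. At the rate $m^{-2}$, even a bound with $\ln n$ can fail.

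The bandwidths in Theorem \ref{th2} are the least favourable ones. For prescribed polynomial bandwidths the answer is as follows.

\begin{theorem}\label{th3}
Let $0<\xi<1$ and, reading division by zero as $\infty$, put
$$\rho_c=\min\left\{\frac1\kappa,\ \frac{1-\xi}{(\xi-1/q)_+}\right\}.$$
\begin{enumerate}
\item[(i)] If (A1)--(A5) hold, $p_n\asymp n^{-\xi}$ and $\alpha(m)=O(m^{-\rho})$ with $\rho>\rho_c$, then the conclusions of Theorem \ref{th1} hold.
\item[(ii)] There is a strictly stationary process satisfying (A1)--(A5), with $p_n\asymp n^{-\xi}$ and $\alpha(m)=O(m^{-\rho_c})$, for which $\limsup_n|\Xi_n|>\Sigma$ a.s.
\end{enumerate}
\end{theorem}

For bounded responses, $\rho_c=\min\{2,(1-\xi)/\xi\}$. The exponent $2$ of \cite{AT} is therefore critical exactly when $\xi\le1/3$. When $\xi>1/2$, the LIL holds even for some non-summable mixing rates.

\section{Proofs}\label{proofs}
The letters $c,C$ denote positive constants, and $C_J$ may also depend on an integer $J$. Estimates indexed by $k$ are meant for large $k$. The probability space is enlarged whenever necessary. We use the following known facts.
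\begin{enumerate}
\item[(T1)] (Davydov \cite{Dav}) $|\cov(P,Q)|\le C\alpha(\sigma(P),\sigma(Q))^{1-2/q}\|P\|_q\|Q\|_q$.
\item[(T2)] (Rio \cite[Chapter 5]{Rio00}) Let $|T|\le2$, let ${\cal A}$ be a $\sigma$-field, and let $U$ be uniform and independent of ${\cal A}\vee\sigma(T)$. There is an ${\cal A}\vee\sigma(T,U)$-measurable copy $T^\circ$ of $T$, independent of ${\cal A}$, with $\Eb|T-T^\circ|\le C\alpha({\cal A},\sigma(T))$.
\item[(T3)] (Sakhanenko \cite{Sak}; see also \cite{Shao}) Let $u>2$. Independent centered variables $T_1,\dots,T_n\in L^u$ can be coupled with independent centered Gaussian variables $G_i$ of the same variances so that $\Eb\max_{m\le n}|\sum_{i\le m}(T_i-G_i)|^u\le C(u)\sum_i\Eb|T_i|^u$.
\item[(T4)] (M\'oricz \cite{Mor}) If every sum of $l$ consecutive terms of a sequence of length $n$ has fourth moment at most $Hl^2$, then the largest absolute partial sum has fourth moment at most $CHn^2$.
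\item[(T5)] For each $k$, take finitely many independent centered Gaussian variables of total variance $v_k\le o(1/\ln k)+u_k$, where $u_k\ge0$ is summable. Their largest absolute partial sum tends to $0$ a.s. Indeed, by L\'evy's inequality it exceeds $\epsilon$ with probability at most $4e^{-\epsilon^2/(2v_k)}\le C(\epsilon)(k^{-2}+u_k)$.
\end{enumerate}
Blocking followed by coupling is a classical method (see \cite{Rio95,AT}), and combining (A4) with (T1) to bound covariances follows \cite{Masry}. The sharp conditions come from the choice of block length, and from estimating a block in two ways, according to whether it is likely to visit the ball more than once.

\subsection{Preliminary lemmas}
Let $\Delta_k=\{2^k,\dots,2^{k+1}-1\}$. When working in $\Delta_k$ we write
$$p=p_{2^k},\qquad\lambda=\lambda_k=(2^kp\ln k)^{1/2}.$$
In Lemmas \ref{block}, \ref{sparse}, \ref{dense} and \ref{gauss} we assume (A1)--(A5), and $Z_i$ is any measurable function of $(\X_i,Y_i)$ with $|Z_i|\le C(1+|Y_i|)\one_{\{D_i\le h_i\}}$. For $i\in\Delta_k$ we have $p_i\asymp p$. By (A1), (A5)(i) and H\"older's inequality,
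\begin{equation}\label{mom}
\Eb|Z_i|+\Eb Z_i^2\le Cp,\qquad\|Z_i\|_q\le C_0p^{1/q-\nu},\qquad\Eb|Z_i|^t\le Cp^{1-t\nu}.
\end{equation}
Our aim is to construct independent variables $G_i\sim N(0,\Eb Z_i^2)$ such that
\begin{equation}\label{G}
\max_{m\in\Delta_k}\Big|\sum_{i=2^k}^m(Z_i-\Eb Z_i-G_i)\Big|=o(\lambda_k)\quad a.s.
\end{equation}
For an interval $I\subset\Delta_k$, set
$$S_I=\lambda^{-1}\sum_{i\in I}(Z_i-\Eb Z_i),\qquad\sigma_I^2=\lambda^{-2}\sum_{i\in I}\Eb Z_i^2\le\frac{C|I|}{2^k\ln k}.$$
Let $S_I^*$ be the maximum of $|S_{I'}|$ over the initial segments $I'$ of $I$. A \emph{decomposition} of $I$ is a triple of random variables $(A,A^*,R)$ with
$$|S_I-A|\le R,\qquad|A|\le A^*,\qquad S_I^*\le A^*+R.$$
Finally, put $t'=\max(4,t)$, $\Phi(x)=\min(x,x^2)$ and $\Psi(x)=\min(x^2,x^{t'})$.

\begin{lemma}\label{block}
Let $1\le L_k\le C2^{\gamma k}$ be integers, with $\gamma<1$. Let $e_k,\delta_k\ge0$ satisfy $\alpha(L_k)\le e_k$, $\sum_k2^ke_k/L_k<\infty$ and $\delta_k\to0$. Suppose that, for every $J\ge1$, each interval $I\subset\Delta_k$ with $|I|\le JL_k$ has a decomposition such that
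\begin{equation}\label{crit}
\Eb\Phi(R)+\Eb\Psi(A^*)\le C_Je_k,\qquad|\Eb A^2-\sigma_I^2|\le C_J\Big(e_k+\frac{\delta_kL_k}{2^k\ln k}\Big).
\end{equation}
Then \eqref{G} holds.
\end{lemma}
{\it Proof.} Let $T(x)=\max(-1,\min(x,1))$ and $T_I=T(S_I)-\Eb T(S_I)$. We have
$$|S_I-T(S_I)|\le(A^*-\tfrac12)_++(R-\tfrac12)_+,\qquad|T(S_I)-A|\le\min(R,2)+(A^*-1)_+.$$
Hence $|S_I-T(S_I)|$, $|T(S_I)-A|^2$ and $\min(S_I^*,1)^{t'}$ are all at most $C[\Phi(R)+\Psi(A^*)]$. Since $\Eb S_I=0$, we also have $|\Eb T(S_I)|\le\min(1,\Eb|S_I-T(S_I)|)$. After increasing $C_J\ge1$, we obtain
\begin{align}
\Eb|S_I-T_I|+\Eb|T_I|^{t'}+\Eb\min(S_I^*,1)^{t'}&\le C_Je_k,\label{b1}\\
(\|T_I\|_2-\sigma_I)^2\le2\|T_I-A\|_2^2+2|\Eb A^2-\sigma_I^2|&\le C_J\Big(e_k+\frac{\delta_kL_k}{2^k\ln k}\Big).\label{b2}
\end{align}
Choose integers $J_k\le k$ tending to infinity so slowly that $C_{J_k}\delta_k\to0$ and that $u_k=C_{J_k}2^ke_k/L_k$ is summable. Cut $\Delta_k$ alternately into small blocks of length $L_k$ and large blocks of length $J_kL_k$, starting with a small one. The last block may be shorter. There are at most $C2^k/L_k$ blocks.

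Every large block of $\Delta_k$ is at distance at least $L_k$ from all earlier large blocks, including those of earlier ranges. Apply (T2) successively to the $T_I$ of the large blocks. At each step, let ${\cal A}$ be generated by the data up to the end of the preceding large block and by the uniform variables already used. These uniform variables are independent of the data, so they do not change the mixing coefficient. We get independent copies $T_I^\circ$ and, by \eqref{b1},
$$\sum_{I\subset\Delta_k\text{ large}}\Eb|S_I-T_I^\circ|\le Cu_k.$$
Next apply (T3), with exponent $t'$, to the $T_I^\circ$ of each range, using independent randomizations for different $k$. This gives Gaussian variables $\|T_I\|_2N_I$, where all the $N_I$ are independent and standard normal. The maximal error in $\Delta_k$ has $t'$th moment at most $Cu_k$. By the Borel--Cantelli lemma, both errors tend to $0$ a.s. By \eqref{b2} and (T5), we may replace $\|T_I\|_2$ by $\sigma_I$. Thus the largest absolute partial sum of $S_I-\sigma_IN_I$ over the large blocks of $\Delta_k$ tends to $0$ a.s.

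The same construction applies to the small blocks, separately for each $k$. For them,
$$\sum_{I\subset\Delta_k\text{ small}}\sigma_I^2\le\frac{C(J_k^{-1}+L_k2^{-k})}{\ln k}=o(1/\ln k).$$
So by (T5) the partial sums of their $S_I$ tend uniformly to $0$ a.s. Moreover, \eqref{b1} gives $\max_IS_I^*\to0$ a.s., where $I$ runs over all blocks of $\Delta_k$.

On each large block, split $\lambda\sigma_IN_I$ into independent $G_i\sim N(0,\Eb Z_i^2)$, using their conditional law given the sum. On the small blocks take new independent $G_i$; their contribution is negligible by (T5). By Doob's inequality, the fourth moments of the maximal partial sums of $G_i/\lambda$ inside the blocks add up to at most $C\sum_I\sigma_I^4\le CkL_k2^{-k}$. This is summable, and \eqref{G} follows.\hfill$\square$

\begin{lemma}\label{sparse}
For any $L\ge1$, each interval $I\subset\Delta_k$ with $|I|\le JL$ has a decomposition such that
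$$\Eb\Phi(R)\le C_J\Big(\frac{L^2p^{1-2\nu}}{2^k\ln k}\Big)^{\frac1{1+1/q}},\quad
\Eb\Psi(A^*)\le C_J\frac{Lp^{1-t\nu}}{\lambda^t},\quad
|\Eb A^2-\sigma_I^2|\le C_J\frac{L^{2-2/q}p^{2\kappa}}{2^k\ln k}.$$
\end{lemma}
{\it Proof.} Let $N=\sum_{i\in I}\one_{\{D_i\le h_i\}}$ and take
$$A=\frac{\one_{\{N=1\}}}\lambda\sum_{i\in I}Z_i,\qquad A^*=|A|,\qquad R=\frac1\lambda\sum_{i\in I}\big(\one_{\{N\ge2\}}|Z_i|+|\Eb Z_i|\big).$$
By (A4), $\Eb N^2\one_{\{N\ge2\}}\le2\Eb N(N-1)\le C_J(Lp)^2$. Let $Q$ be the $\ell^q$ norm of $(Z_i)_{i\in I}$. Then $\|Q\|_q\le C_J(Lp)^{1/q}p^{-\nu}$, and $\sum_I|Z_i|^j\le Q^jN^{1-j/q}$ for $j=1,2$. With $q'=2/(1+1/q)\in(1,2]$, H\"older's inequality gives
$$\Big\|\one_{\{N\ge2\}}\sum_I|Z_i|\Big\|_{q'}\le\|Q\|_q\,\|N\one_{\{N\ge2\}}\|_2^{1-1/q}\le C_JLp^{1-\nu}.$$
Since $\sum_I|\Eb Z_i|\le C_JLp$ and $\Phi(x)\le x^{q'}$, the first bound follows. The second follows from $\Psi(A^*)\le|A|^t\le\lambda^{-t}\sum_I|Z_i|^t$. For the third,
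$$0\le\lambda^2(\sigma_I^2-\Eb A^2)=\Eb\,\one_{\{N\ge2\}}\sum_IZ_i^2\le\|Q\|_q^2\big(\Eb N\one_{\{N\ge2\}}\big)^{1-2/q}\le C_JL^{2-2/q}p^{1+2\kappa}.$$
Dividing by $\lambda^2$ completes the proof.\hfill$\square$

\begin{lemma}\label{dense}
Suppose that the integer $L=L_k$ and the number $\theta=\theta_k>0$ satisfy
\begin{equation}\label{bal}
L^2\asymp\theta^{1-\kappa}2^k\ln k,\qquad(m+1)^2\alpha(m)^\kappa\le CL^2\theta^\kappa\quad(0\le m\le L).
\end{equation}
Put $\Gamma_k=\sum_{m\ge1}\min(p,\alpha(m)/p)^{2\kappa}$. If $\theta\le p^2$, each interval $I\subset\Delta_k$ with $|I|\le JL$ has a decomposition such that
$$\Eb\Phi(R)+\Eb\Psi(A^*)\le C_J\Big[\theta+\Big(\frac{L(1+\Gamma_k)}{2^k\ln k}\Big)^2\Big],\qquad
|\Eb A^2-\sigma_I^2|\le C_J\Big[\theta+\frac{L(p+\Gamma_k)}{2^k\ln k}\Big].$$
\end{lemma}
{\it Proof.} Let $b=C_0p^{1/q-\nu}\theta^{-1/q}$. By \eqref{bal},
\begin{equation}\label{Lb}
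(Lb/\lambda)^2\le C(\theta/p^2)^{1/2-1/q+\nu}\le C.
\end{equation}
Put $Z_i'=Z_i\one_{\{|Z_i|\le b\}}$, $Z_i''=Z_i-Z_i'$ and $\bar Z_i=Z_i'-\Eb Z_i'$. By \eqref{mom}, $\Pb(|Z_i|>b)\le\theta$, so H\"older's inequality yields $\Eb|Z_i''|^j\le b^j\theta$ for $j=1,2$. Take $A=\lambda^{-1}\sum_I\bar Z_i$, let $A^*$ be the corresponding largest absolute partial sum, and let $R=\lambda^{-1}\sum_I(|Z_i''|+\Eb|Z_i''|)$. Then $\Eb\Phi(R)\le\Eb R\le C_J\theta$ by \eqref{Lb}.

Let $d\in\{2,4\}$ and $i_1\le\dots\le i_d$ be in $I$. Split $\bar Z_{i_1}\cdots\bar Z_{i_d}$ into a product $PQ$ between the indices $i=i_a$ and $i+m=i_{a+1}$. Bound the other $d-2$ factors by $2b$. If $m\ge1$, then (T1) gives
$$|\cov(P,Q)|\le Cb^{d-2}p^{2/q-2\nu}\alpha(m)^{1-2/q},$$
while H\"older's inequality and (A4) give
$$|\cov(P,Q)|\le Cb^{d-2}\big(\Eb|Z_iZ_{i+m}|+p^2\big)\le Cb^{d-2}p^{2/q-2\nu}(p^2)^{1-2/q}.$$
Therefore
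\begin{equation}\label{cov}
|\cov(P,Q)|\le Cb^{d-2}p\,c(m),\qquad c(m):=\min(p,\alpha(m)/p)^{2\kappa}\le\alpha(m)^\kappa.
\end{equation}
By \eqref{mom}, the same bound holds for $m=0$ with $c(0):=1$. The case $d=2$ shows that $\lambda^2|\Eb A^2-\sigma_I^2|\le C_JL(b^2\theta+p^2+p\Gamma_k)$, which proves the variance bound.

Now expand the fourth moment of the sum over a subinterval $I'$ of length $l$, and split each ordered product at its largest gap, as in \cite{DL}. At most $3l(m+1)^2$ ordered quadruples have largest gap $m$. The term $\Eb P\,\Eb Q$ vanishes unless the split is in the middle. Thus \eqref{cov} gives
$$\Eb\Big(\sum_{I'}\bar Z_i\Big)^4\le C[lp(1+\Gamma_k)]^2+Clb^2p\sum_{m<l}(m+1)^2\alpha(m)^\kappa
\le C_Jl^2\big[p^2(1+\Gamma_k)^2+b^2pL^2\theta^\kappa\big].$$
Here we used that the second part of \eqref{bal} extends to $m\le JL$, with constant $C_J$, because $\alpha$ is nonincreasing. By \eqref{Lb} and \eqref{bal}, $L^4b^2p\theta^\kappa/\lambda^4\le CL^2\theta^\kappa/(2^k\ln k)\le C\theta$. We conclude by (T4) and $\Psi(x)\le x^4$.\hfill$\square$

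\medskip
The next lemma supplies the block lengths for both Theorem \ref{th1} and Theorem \ref{th2}.

\begin{lemma}\label{reg}
Let $g_0(j)$ be $\ln(j+2)$ or $j+2$. Let $0\le x_j\le Cg_0(j)$ for $j\ge0$, with $x_0>0$. Put $v_j=\max_ix_i2^{-|i-j|/2}$ and ${\cal J}=\{j:v_j=x_j\}$.
\begin{enumerate}
\item[(i)] The series $\sum_jx_j/g_0(j)$, $\sum_jv_j/g_0(j)$ and $\sum_{j\in{\cal J}}v_j/g_0(j)$ converge or diverge together.
\item[(ii)] Let $g$ be positive and nondecreasing, with $g(2k)=O(g(k))$ and $g(k+1)/g(k)\to1$. There is a nondecreasing integer sequence $j(k)\asymp k$, taking each large value between $1$ and $C$ times, such that $L_k=2^{j(k)}$ and $\theta_k=(v_{j(k)}/L_k)^{1/\kappa}$ satisfy
$$L_k^2\asymp\theta_k^{1-\kappa}2^kg(k),\qquad\frac{2^k\theta_k}{L_k}\asymp\frac{v_{j(k)}}{g(j(k))}.$$
The sequence $(\theta_k)$ is nonincreasing and geometrically decreasing, and $\theta_k=O(\theta_{k+1})$.
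\end{enumerate}
\end{lemma}
{\it Proof.} For all $i,j$ we have $v_j\ge v_i2^{-|i-j|/2}$. Hence an index $i$ attaining the maximum that defines $v_j$ belongs to ${\cal J}$. So $v_j\le\sum_{i\in{\cal J}}x_i2^{-|i-j|/2}$. Together with $x_j\le v_j$ and $g_0(i)\le C(1+|i-j|)g_0(j)$, this proves (i).

Let $\vartheta_j=(v_j2^{-j})^{1/\kappa}$ and $Q_j=4^j\vartheta_j^{\kappa-1}$. Then
$$2^{-3/(2\kappa)}\le\vartheta_{j+1}/\vartheta_j\le2^{-1/(2\kappa)},\qquad4\le Q_{j+1}/Q_j\le C.$$
The successive ratios of $2^kg(k)$ eventually lie in $[2,4]$. Therefore $j(k)=\min\{j:Q_j\ge2^kg(k)\}$ takes each large value between $1$ and $C$ times, and $Q_{j(k)}\asymp2^kg(k)$. Since $g(j(k))\asymp g(k)$, all of (ii) follows.\hfill$\square$

\begin{lemma}\label{gauss}
The approximation \eqref{G} holds in each of the following cases:
\begin{enumerate}
\item[(i)] (A6) holds;
\item[(ii)] $\nu=0$, $p_n=O(n^{-\xi})$ and $\alpha(m)=O(m^{-\rho})$, where $1/q<\xi<1$ and $\rho>(1-\xi)/(\xi-1/q)$.
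\end{enumerate}
\end{lemma}
{\it Proof.} (i) We first show that
\begin{equation}\label{Gam}
\Gamma_k=\Gamma_k'+\Gamma_k''\ln k,\qquad\text{with }\ 0\le\Gamma_k'\to0,\quad\Gamma_k''\ge0,\quad\sum_k\Gamma_k''<\infty.
\end{equation}
Write $\tau_k=p_{2^k}^{2\kappa}$ and $a_m=\alpha(m)^\kappa$, so that $\Gamma_k=\sum_m\min(\tau_k,a_m^2/\tau_k)$. If $ma_m\to0$, then for every $\epsilon>0$,
$$\Gamma_k\le\epsilon+\tau_k^{-1}\sum_{m>\epsilon/\tau_k}a_m^2=\epsilon+o(1).$$
Otherwise $(\tau_k)$ is geometrically decreasing, so $\sum_k\min(\tau_k,a_m^2/\tau_k)\le Ca_m$. Also $\tau_k\ge C^{-k}$ by (A3), and $a_m\le Cm^{-1/2}$ by (A6)(i) and monotonicity. For a small $c$, the terms with $k\le c\ln m$ thus add up to at most $Ca_mm^{-1/4}\ln m$. It follows that, for $m\ge3$,
$$\sum_{k\ge2}\frac{\min(\tau_k,a_m^2/\tau_k)}{\ln k}\le\frac{Ca_m}{\ln\ln m}.$$
Hence $\sum_k\Gamma_k/\ln k<\infty$, and \eqref{Gam} holds in both cases.

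Put $x_0=1$ and $x_j=2^j\alpha(2^j)^\kappa$ for $j\ge1$. By Cauchy condensation, $\sum_jx_j/\ln(j+2)<\infty$. Apply Lemma \ref{reg} with $g(j)=g_0(j)=\ln(j+2)$. We obtain $L_k$ and $\theta_k$ that satisfy the first part of \eqref{bal}, together with
$$\alpha(L_k)\le\theta_k,\qquad\sum_k2^k\theta_k/L_k<\infty,\qquad L_k\le C(2^k\ln k)^{1/2}.$$
If $2^i\le m<2^{i+1}$ and $i\le j=j(k)$, then $(m+1)^2\alpha(m)^\kappa\le4\cdot2^ix_i\le4\cdot2^jv_j=4L_k^2\theta_k^\kappa$. Likewise $1=x_0\le2^jv_j$. This proves the second part of \eqref{bal}. Set
$$e_k=\theta_k+L_kp^{1-t\nu}\lambda^{-t}+(L_k2^{-k})^2+L_k2^{-k}\Gamma_k'',\qquad\delta_k=p+\Gamma_k'.$$
Then $\delta_k\to0$ and $\sum_k2^ke_k/L_k<\infty$; for the second term of $e_k$ this is (A5)(ii).

If $\theta_k\le p^2$, Lemma \ref{dense} gives \eqref{crit}. If $\theta_k>p^2$, then
$$\frac{L_k^2p^{1-2\nu}}{2^k\ln k}\le C\theta_k^{3/2-\kappa-\nu}=C\theta_k^{1+1/q},\qquad\frac{L_k^2p^{2\kappa}}{2^k\ln k}\le C\theta_k,$$
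and Lemma \ref{sparse} gives \eqref{crit}. So Lemma \ref{block} applies.

(ii) The condition on $\rho$ lets us choose $\gamma$ with
$$\frac1{\rho+1}<\gamma<\frac{\xi-1/q}{1-1/q}\le\xi.$$
Take $L_k=\lceil2^{\gamma k}\rceil$, $\delta_k=(L_kp)^{1-2/q}\to0$ and $e_k=\alpha(L_k)+(L_k^2p2^{-k})^{1/(1+1/q)}+L_kp\lambda^{-t}$. Lemma \ref{sparse} gives \eqref{crit}. The first two terms of $2^ke_k/L_k$ are bounded by powers of $2^k$ with exponents
$$1-\gamma(\rho+1)<0\qquad\text{and}\qquad\frac{\gamma(1-1/q)+1/q-\xi}{1+1/q}<0.$$
The third is summable by (A5)(ii). Again Lemma \ref{block} applies.\hfill$\square$

\medskip
The counterexamples insert rare bursts of equal responses into an independent sequence. Long constant stretches were used to show the sharpness of mixing conditions for ordinary sums in \cite{DMR,Rio95}. Here the bursts occur at many spatial scales and are thinned so that (A4) is preserved. We take ${\cal E}=\mathbb{R}$ and $\chi=0$. The map $x\mapsto\chi+xe$, with $\|e\|=1$, carries the examples to any space with a nonzero semi-norm.

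\begin{lemma}\label{burst}
Let $q$, $\ell$ and $K$ be as in Theorem \ref{th2}. Let $(h_n)$ be nonincreasing, with $h_n=O(h_{2n})$ and $\sum_{i\le n}h_i=O(nh_n)$. Suppose that $\eta_k=\min_{n\in\Delta_k}h_n$ and $\theta_k$ are geometrically decreasing. Let $L_k=o(2^k)$ be nondecreasing positive integers, and put
$$d_k=\min\Big(1,\frac{\eta_k}{\sqrt{\theta_k}}\Big),\quad y_k=\Big(\frac{\eta_k}{\theta_kd_k}\Big)^{1/q},\quad z_k=d_kL_ky_k,\quad u_k=\frac{2^k\theta_k}{L_k}.$$
Assume $d_kL_k\ge k$ for large $k$, and let ${\cal K}$ be an infinite set of positive integers. There is a strictly stationary process satisfying (A1)--(A5) with $\nu=0$, $r\equiv0$, $\sigma_\varepsilon(0)=1$, $M_j=\int_0^1K^j$ and $F(h)\sim\pi_0h$ as $h\to0$, where $\pi_0\in[\frac12,1]$, such that
\begin{equation}\label{mix}
\alpha(m)\le2\sum_{k\in{\cal K},\,L_k>m}\theta_k.
\end{equation}
Let $\mu_k$ be the maximum of $|r_n^{[\ell]}(0)|$ over $n\in\{2^k-1,2^{k+1}-1\}$. With $c>0$ depending only on $K$, $\ell$ and $(h_n)$, the following hold almost surely.
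\begin{enumerate}
\item[(a)] If $(u_k)_{k\in{\cal K}}$ is bounded and not summable, then $2^k\eta_k\mu_k\ge cz_k$ infinitely often.
\item[(b)] If $k\in{\cal K}$, $d_k=1$ and $u_k\ge k^3$ for all large $k$, then $2^k\eta_k\mu_k\ge cz_k\sqrt{u_k\ln k}$ infinitely often.
\end{enumerate}
\end{lemma}
{\it Proof.} \emph{Construction.} Remove finitely many elements of ${\cal K}$ so that $\sum_{\cal K}\theta_k\le1/2$, and so that $\eta_k\le1$ and $L_k\le2^{k-1}$ on ${\cal K}$. All the following random choices are independent, with $k\in{\cal K}$ and $a,i\in\mathbb{Z}$.

The \emph{burst} $(k,a)$ has level $k$ and span $[a,a+L_k)$. It is present with probability $\theta_k/L_k$, and it carries a symmetric sign $\epsilon_{k,a}$. Let $\iota_{k,i}$ be Bernoulli with mean $d_k$. A present burst of level $k$ \emph{claims} those $i$ in its span for which $\iota_{k,i}=1$. Let $X_i^0$ be uniform on $[0,1]$, let $X_i^1$ have a fixed continuous density $\varphi$ supported by $[1/2,1]$, and let $\epsilon_i$ be a symmetric sign. Almost surely, only finitely many bursts claim $i$. Set
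$$(\X_i,Y_i)=\begin{cases}(X_i^0,\epsilon_i)&\text{if no burst claims }i,\\(\eta_kX_i^1,\,y_k\epsilon_{k,a})&\text{if $(k,a)$ is the lexicographically largest burst claiming }i.\end{cases}$$
This process is strictly stationary, and $r\equiv0$ by symmetry.

\emph{The assumptions.} Let $\pi_k\le\theta_kd_k$ be the probability that level $k$ is used at time $i$, and let $\pi_0=1-\sum_{\cal K}\pi_k$. On $[0,1]$, the density $f$ of $\X$ satisfies
$$f(x)=\pi_0+\sum_{\cal K}\frac{\pi_k}{\eta_k}\varphi\Big(\frac x{\eta_k}\Big),\qquad
\sigma_\varepsilon^2(x)f(x)=\pi_0+\sum_{\cal K}\frac{\pi_ky_k^2}{\eta_k}\varphi\Big(\frac x{\eta_k}\Big).$$
Both series converge uniformly, because $\theta_kd_k/\eta_k\le\sqrt{\theta_k}$ and $\theta_kd_ky_k^2/\eta_k\le\theta_k^\kappa$. This gives (A1), (A2) and the stated values of $\sigma_\varepsilon(0)$, $M_j$ and $F$.

The conditions on $(h_n)$ imply $\sum_{i\le2n}h_i\ge(1+c)\sum_{i\le n}h_i$. So $nh_n$ grows at least like a power of $n$, and (A3) and (A5)(ii) follow. If $q=\infty$ then $|Y|=1$. Otherwise $\Eb|Y|^q\one_{\{\X\le h\}}\le h+\sum_{\eta_k\le2h}\eta_k\le Ch$. Hence (A5)(i) holds.

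The event $\{\X_i\le h\}$ is covered by $\{X_i^0\le h\}$ and the events $\{(k,a)\text{ claims }i\}$ with $\eta_k\le2h$. Their probabilities add up to at most $Ch$. Two such events for distinct times $i,j$ are independent unless they involve the same burst. Since $\theta_kd_k^2\le\eta_k^2$,
$$\Pb(\X_i\le h,\X_j\le h')\le Chh'+\sum_{\eta_k\le2\min(h,h')}\theta_kd_k^2\le Chh'.$$
This is (A4).

The probability that a present burst spans both $0$ and $m$ is at most $\sum_{k\in{\cal K},L_k>m}\theta_k$. Outside this event, the observations from time $m$ on agree with those built from the bursts with $a>0$ only. The latter are independent of the observations up to time $0$. This proves \eqref{mix}.

\emph{The denominator.} By Chebyshev's inequality and the Borel--Cantelli lemma, eventually at most $2\sum_{\Delta_k}h_i$ indices $i\in\Delta_k$ have $X_i^0\le h_i$. A burst of level $l$ can produce $\X_i\le h_i$ in $\Delta_k$ only if $\eta_l\le C\eta_k$, which forces $l\ge k-C$. The expected number of such indices is therefore at most $2^k\sum_{\eta_l\le C\eta_k}\eta_l\sqrt{\theta_l}\le C\gamma^k2^k\eta_k$, for some $\gamma<1$. Almost surely, their number is eventually below $2^k\eta_k$. Summing over the ranges, we get eventually
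\begin{equation}\label{den}
\sum_{i<2^{k+1}}w_iK_i\le Cw_{2^k}2^k\eta_k,
\end{equation}
where $C$ depends only on $K$, $\ell$ and $(h_n)$.

\emph{The numerator.} Consider the present bursts $(k,a)$ with $a$ in the first half of $\Delta_k$. Their spans lie in $\Delta_k$. Their number is binomial with mean $u_k/2$, independently over $k\in{\cal K}$. Call such a burst \emph{good} if it claims at least $d_kL_k/2$ indices and its span meets no other present burst of level at least $k$. Given that it is present, it fails to be good with probability at most
$$e^{-d_kL_k/8}+\sum_{l\ge k}\frac{\theta_l}{L_l}(L_l+L_k)\le e^{-k/8}+C\theta_k,$$
which is summable in $k$. In case (a), the two Borel--Cantelli lemmas show that infinitely many levels have a good burst. In case (b), the inequalities of Chebyshev and Markov show that every large level $k$ has at least $u_k/4$ good bursts.

Write $\sum_{i\in\Delta_k}w_iK_iY_i=Q_k'+Q_k''$, where $Q_k'$ collects the indices claimed by good bursts. Condition on everything except the signs. The $Q_k'$ are then independent Rademacher sums, with one coefficient of size at least $cw_{2^k}z_k$ for each good burst. In case (a), put $b_k=cw_{2^k}z_k$. Then $|Q_k'|\ge b_k$ has conditional probability at least $1/2$ whenever level $k$ has a good burst. In case (b), put $b_k=\frac c2w_{2^k}z_k\sqrt{u_k\ln k}$. The coefficients are now of comparable size, so the Berry--Esseen theorem bounds this conditional probability from below by $\Pb(N(0,1)>\sqrt{\ln k})-Cu_k^{-1/2}\ge1/k$. In both cases, $|Q_k'|\ge b_k$ infinitely often a.s.

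Reversing the signs of all good bursts preserves the law and sends each $(Q_k',Q_k'')$ to $(-Q_k',Q_k'')$. Since $|Q_k'|\le\max_\pm|Q_k''\pm Q_k'|$, the event $\{|Q_k'+Q_k''|\ge b_k\text{ infinitely often}\}$ has probability at least $1/2$. It is a tail event of a strongly mixing sequence, so it has probability one. Finally, $|Q_k'+Q_k''|\le Cw_{2^k}2^k\eta_k\mu_k$ by \eqref{den}, and (a) and (b) follow.\hfill$\square$

\subsection{Proofs of the main results}
\subsubsection{Proof of Theorem \ref{th1}}
The argument uses only (A1)--(A5) and \eqref{G}, which is supplied by Lemma \ref{gauss}(i). By (A3), $c\le B_{n,1-2\ell}\le B_{n,1-\ell}\le C$. Hence
$$s_n^2\asymp nw_n^2p_n,\qquad s_{2n}^2\ge(1+c)s_n^2,\qquad s_{n+1}/s_n\to1,\qquad\ln\ln s_n^2\sim\ln\ln n.$$
In particular, $\sum_{2\le j\le k}w_{2^j}\lambda_j\asymp s_n\sqrt{\ln\ln n}$ for $n\in\Delta_k$. Set
$$U_n=\sum_{i\le n}w_iK_i(Y_i-r(\chi)),\qquad V_n=\sum_{i\le n}w_iK_i.$$
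Apply \eqref{G} to $Z_i=(w_i/w_{2^k})K_i(Y_i-r(\chi))$, $i\in\Delta_k$. By (A1) and (A2),
$$\Eb K_i^2(Y_i-r(\chi))^2=[\sigma_\varepsilon^2(\chi)M_2+o(1)]p_i.$$
So $w_{2^k}G_i=[\sigma_\varepsilon(\chi)\sqrt{M_2}+o(1)]w_i\sqrt{p_i}N_i$, with independent standard normal $N_i$. The deterministic $o(1)$ can be dropped by (T5). Choose a Brownian motion with $W(s_n^2)=\sum_{i\le n}w_i\sqrt{p_i}N_i$. Multiplying \eqref{G} by $w_{2^k}$ and summing over the ranges, we get
\begin{equation}\label{U}
U_n-\Eb U_n=\sigma_\varepsilon(\chi)\sqrt{M_2}\,W(s_n^2)+o(s_n\sqrt{\ln\ln n})\quad a.s.
\end{equation}
The same argument for $Z_i=(w_i/w_{2^k})K_i$, together with the Brownian LIL, gives $V_n-\Eb V_n=O(s_n\sqrt{\ln\ln n})$ a.s. Now $\Eb V_n\sim M_1\sum_{i\le n}p_i^{1-\ell}\asymp nw_np_n$ and $np_n/\ln\ln n\to\infty$, so $V_n/\Eb V_n\to1$ a.s. By (A1), $\Eb U_n/\Eb V_n\to0$. Inserting these facts and \eqref{U} into
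$$r_n^{[\ell]}(\chi)-\bar r_n^{[\ell]}(\chi)=\frac1{V_n}\Big[U_n-\Eb U_n-\frac{\Eb U_n}{\Eb V_n}(V_n-\Eb V_n)\Big]$$
proves \eqref{sip}. Since $s_{n+1}/s_n\to1$, Strassen's LIL for Brownian motion shows that the limit set of $W(s_n^2)/(2s_n^2\ln\ln n)^{1/2}$ is a.s. $[-1,1]$. This gives the limit set of $(\Xi_n)$.\hfill$\square$

\subsubsection{Proof of Corollary \ref{cor}}
Hypotheses (H1)--(H3) of \cite{AT} give (A1) and (A2); see \cite{ACT}. Their (H5)(ii) gives (A4). By (H4), $B_{n,1}$ is bounded. As $B_{2n,1}\ge p_n/(2p_{2n})$, we have $p_n=O(p_{2n})$. Then $\sum_{i\le2n}p_i\ge(1+c)\sum_{i\le n}p_i$, so $np_n\ge cn^\delta$ for some $\delta>0$. Thus (A3) holds.

By (H6), $Y$ has moments of all orders. Take $\nu=1/q$ and $t=q$, with $q$ so large that $\delta q>2$ and $\rho(1/2-2/q)>1$. This is possible because $\rho>2$, and it gives (A5) and (A6). It remains to add to Theorem \ref{th1} the bias formula of \cite[Lemma 1]{ACT}, which depends only on the marginal law:
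$$\bar r_n^{[\ell]}(\chi)-r(\chi)=h_n\Big[\frac{\zeta'(0)\alpha_{[\ell]}M_0}{\beta_{[1-\ell]}M_1}+o(1)\Big].$$
The corollary follows.\hfill$\square$

\subsubsection{Proof of Theorem \ref{th2}}
Let $g_0(j)=\ln(j+2)$ if $\Lambda=\ln\ln$, and $g_0(j)=j+2$ if $\Lambda=\ln$. Put $x_j=\min\{g_0(j),2^ja(2^j)^\kappa\}$. By condensation, $\sum_jx_j/g_0(j)=\infty$. So $\sum_{\cal J}v_j/g_0(j)=\infty$ by Lemma \ref{reg}(i). Choose $j_1=0$ and $j_{l+1}>2j_l$ such that the part of this series over $[j_l,j_{l+1})$ is at least $l$. Set $g(j)=l\,g_0(j)$ on that interval. Then $g$ meets the conditions of Lemma \ref{reg}(ii), $g/g_0\to\infty$, and $\sum_{\cal J}v_j/g(j)=\infty$.

Take $L_k$ and $\theta_k$ from that lemma. Let ${\cal K}=\{k\ge1:j(k)\in{\cal J}\}$, and let $h_n=\eta_k=\sqrt{\theta_k}$ for $n\in\Delta_k$. Then $d_k=1$ and
$$z_k^2=L_k^2\theta_k^{\kappa-1/2}\asymp2^k\eta_k\,g(k).$$
Here $L_k^{-2}$ is geometrically decreasing, $\theta_k^{\kappa-1/2}$ is nondecreasing, and $g(k+1)/g(k)\to1$. So $(2^k\eta_k)^{-1}$ is geometrically decreasing, which yields $\sum_{i\le n}h_i=O(nh_n)$. The other conditions of Lemma \ref{burst}, and (A6)(ii), follow directly from Lemma \ref{reg}(ii).

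For $k\in{\cal K}$ we have $\theta_k=(x_{j(k)}/L_k)^{1/\kappa}\le a(L_k)$. The sum in \eqref{mix} is at most a constant times its first term, so $\alpha(m)=O(a(m))$. On ${\cal K}$, the sequence $u_k\asymp v_{j(k)}/g(j(k))$ is bounded and not summable. Lemma \ref{burst}(a) therefore gives $\mu_k\ge c[g(k)/(2^k\eta_k)]^{1/2}$ infinitely often. As $g(k)/\Lambda(2^k)\to\infty$, the theorem follows.\hfill$\square$

\subsubsection{Proof of Theorem \ref{th3}}
(i) If $\rho>1/\kappa$, then (A6) holds. Otherwise Lemma \ref{gauss}(ii) gives \eqref{G}, and the proof of Theorem \ref{th1} applies unchanged.

(ii) We use Lemma \ref{burst} with $h_n=n^{-\xi}$ and ${\cal K}=\{1,2,\dots\}$. The two terms defining $\rho_c$ are equal at $\xi_c=1/(2+2\kappa)$.

Suppose first that $\xi<\xi_c$, so that $\rho_c=1/\kappa$. For a constant $H\ge1$, take $\theta_k=\eta_k^2$ and $L_k=\lceil H\eta_k^{-2\kappa}\rceil$. Then $\alpha(m)=O(m^{-1/\kappa})$ by \eqref{mix}. Moreover $d_k=1$, the sequence $u_k\asymp2^k\eta_k^{2+2\kappa}$ grows geometrically, and
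$$z_k^2u_k=L_k\eta_k^{2\kappa}\,2^k\eta_k\ge H2^k\eta_k.$$
By Lemma \ref{burst}(b), $\limsup|\Xi_n|\ge c\sqrt H$ a.s. Neither $c$ nor $\Sigma$ depends on $H$, so a large $H$ gives the claim.

Suppose now that $\xi\ge\xi_c$. Write $\rho=\rho_c$ and $\gamma=1/(\rho+1)$. Then
$$\gamma\rho=1-\gamma=\frac{1-\xi}{1-1/q}\le2\xi,\qquad\gamma[2+\rho(1+1/q)]=1+\xi.$$
With $\theta=L^{-\rho}$, regard the quantities of Lemma \ref{burst} as functions of $L$:
$$d(L)=\min(1,\eta_kL^{\rho/2}),\qquad z(L)=L\,d(L)^{1-1/q}(\eta_kL^\rho)^{1/q}.$$
Both $d(L)$ and $z(L)/L$ are nondecreasing. At $L^0=2^{\gamma k}$, the relations above give $d(L^0)\asymp\eta_k(L^0)^{\rho/2}$, and hence
$$z(L^0)^2\asymp2^k\eta_k,\qquad L^0d(L^0)\asymp2^{k[1-\xi-(1-\gamma)/2]}.$$
The last exponent is positive because $q>2$. Choose $L_k=\lceil k^\gamma L^0\rceil$ and $\theta_k=L_k^{-\rho}$. Then $d_kL_k\ge k$, $\alpha(m)=O(m^{-\rho})$, $u_k\asymp1/k$ and $z_k\ge ck^\gamma(2^k\eta_k)^{1/2}$. Since $k^\gamma/\sqrt{\ln k}\to\infty$, Lemma \ref{burst}(a) gives $\limsup|\Xi_n|=\infty$ a.s.\hfill$\square$

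\begin{thebibliography}{99}
\bibitem{ACT} A. Amiri, C. Crambes and B. Thiam, Recursive estimation of nonparametric regression with functional covariate, \emph{Comput. Statist. Data Anal.} 69 (2014), 154--172; arXiv:1211.2780.
\bibitem{AT} A. Amiri and B. Thiam, Consistency of the recursive nonparametric regression estimation for dependent functional data, arXiv:1304.5217 (2013).
\bibitem{Dav} Yu. A. Davydov, Convergence of distributions generated by stationary stochastic processes, \emph{Theory Probab. Appl.} 13 (1968), 691--696.
\bibitem{DL} P. Doukhan and S. Louhichi, A new weak dependence condition and applications to moment inequalities, \emph{Stochastic Process. Appl.} 84 (1999), 313--342.
\bibitem{DMR} P. Doukhan, P. Massart and E. Rio, The functional central limit theorem for strongly mixing processes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994), 63--82.
\bibitem{FV} F. Ferraty and P. Vieu, \emph{Nonparametric Functional Data Analysis}, Springer, 2006.
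\bibitem{Haf} Y. Hafouta, An almost sure invariance principle for some classes of non-stationary mixing sequences, arXiv:2005.02915.
\bibitem{HCW} Y. Huang, X. Chen and W. B. Wu, Recursive nonparametric estimation for time series, \emph{IEEE Trans. Inform. Theory} 60 (2014), 1301--1312.
\bibitem{Masry} E. Masry, Nonparametric regression estimation for dependent functional data: asymptotic normality, \emph{Stochastic Process. Appl.} 115 (2005), 155--177.
\bibitem{MT} D. H. Matsuoka and H. da Silva Torrent, Strong consistency of the local linear estimator for a generalized regression function with dependent functional data, arXiv:2603.04690 (2026).
\bibitem{MR} F. Merlev\`ede and E. Rio, Strong approximation of partial sums under dependence conditions with application to dynamical systems, \emph{Stochastic Process. Appl.} 122 (2012), 386--417.
\bibitem{Mor} F. M\'oricz, Moment inequalities and the strong laws of large numbers, \emph{Z. Wahrsch. Verw. Gebiete} 35 (1976), 299--314.
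\bibitem{Rio95} E. Rio, The functional law of the iterated logarithm for stationary strongly mixing sequences, \emph{Ann. Probab.} 23 (1995), 1188--1203.
\bibitem{Rio00} E. Rio, \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}, Springer, 2000.
\bibitem{Roussas} G. G. Roussas, Exact rates of almost sure convergence of a recursive kernel estimate of a probability density function: application to regression and hazard rate estimation, \emph{J. Nonparametr. Statist.} 1 (1992), 171--195.
\bibitem{Sak} A. I. Sakhanenko, Estimates in an invariance principle (in Russian), \emph{Trudy Inst. Mat.} 5, Nauka, Novosibirsk, 1985, 27--44.
\bibitem{Shao} Q.-M. Shao, Strong approximation theorems for independent random variables and their applications, \emph{J. Multivariate Anal.} 52 (1995), 107--130.
\end{thebibliography}
\end{document}
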